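# Constrained Maximization of Submodular Functions Can Be Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

For cardinality constraints, matroids, packing constraints and general $p$-systems, poly-logarithmically many rounds of value queries come within a constant factor of the best sequential guarantee for submodular maximization. We show that this is not a general property of submodular functions.

For every $\varepsilon>0$ and every $p\le 2^{(\log n)^{1/3}}$, we construct an explicit $p$-system on $n$ elements over which every non-negative submodular function has an $O(p^{\varepsilon})$-approximation in polynomial time. Over the same system, no algorithm with $2^{(\log n)^{1/3}}$ adaptive rounds has a ratio better than $p/7$. The lower bound holds for monotone functions, even if the algorithm knows the constraint, has unlimited computation, and makes quasi-polynomially many queries. For constant $p$, the sequential ratio can be lowered to $O(\log^2 p)$. Hence a constant-factor approximation that is computable in polynomial time can require more than poly-logarithmic adaptivity.

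## 1 Introduction

Data summarization and experimental design are often modeled as the maximization of a submodular function under side constraints. When the function is expensive to evaluate, parallel running time is governed by the *adaptivity*, the number of sequential rounds of evaluations.

Balkanski and Singer (2018) showed that $O(\log n)$ rounds give a constant-factor approximation under a cardinality constraint. Poly-logarithmic adaptivity was then obtained for matroids, matchoids and packing constraints (Balkanski et al., 2019; Chekuri and Quanrud, 2019; Ene et al., 2019). Quinzan et al. (2021) took this program to $p$-systems, counting rounds of value queries separately from calls to the constraint. Cui et al. (2023) report errors in that analysis, and they prove a ratio of about $(1+\sqrt{p+1})^2$ in $O(\sqrt p\log^2 n)$ rounds. For the class of all $p$-systems, no polynomial-time algorithm beats $p$ (Feldman et al., 2020).

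A particular $p$-system may admit a much better ratio than $p$. This leaves open how far the program can go. *If a constraint admits a good sequential approximation for all submodular functions, does it admit a comparable one with poly-logarithmic adaptivity?*

Known lower bounds are consistent with a positive answer (see Table 1). They are at most logarithmic, unless the ratio is required to converge to the optimal one. Polynomial lower bounds are known in other settings: for rounds of *independence* queries to an unknown matroid (Karp et al., 1988), and for submodular *minimization* (Chakrabarty et al., 2021).

**Table 1.** Lower bounds on rounds of value queries for submodular maximization.

| Source | Constraint | Sequential ratio | Target ratio | Rounds required |
|---|---|---|---|---|
| This work | explicit $p$-system | $O(p^\varepsilon)$ | below $p/7$ | $>2^{(\log n)^{1/3}}$ |
| This work | explicit $p$-system, constant $p$ | $O(\log^2p)$ | below $p/7$ | $>2^{(\log n)^{1/3}}$ |
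| Balkanski and Singer (2018) | cardinality | $e/(e-1)$ | $\log n$ | $\Omega(\log n/\log\log n)$ |
| Li et al. (2020) | cardinality | $e/(e-1)$ | $e/(e-1)+\delta$ | $\delta^{-\Omega(1)}$ |
| arXiv:2612.46924 | none | $2$ | $2+\delta$ | $\Omega(\log(1/\delta))$ |

**Our contribution.** We answer the question in the negative. On our $p$-systems, algorithms with low adaptivity improve on the generic factor $p$ by at most a constant, whereas a sequential algorithm removes almost all of it. To our knowledge, this is the first unbounded gap between sequential and poly-logarithmically adaptive submodular maximization. It also rules out any general parallelization theorem that loses only a polynomial in the approximation ratio.

The constraint is built from Reed–Muller codes. A sequential algorithm finds a valuable codeword one message symbol at a time, because a prefix of the message can be tested by a greedy computation. The main difficulty is to construct one submodular function that is small on the sets belonging to all wrong prefixes, since these sets overlap heavily.

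We borrow several tools:

- the truncation argument of Balcan and Harvey (2011);
- the recursive greedy method of Chekuri and Pál (2005);
- a sampling inequality of Feige et al. (2011);
- local decoding and low-degree testing (Arora and Sudan, 2003; Harsha et al., 2023).

A variant of the line-point test is also used in arXiv:2612.07662, for a lower bound on the number of independence queries.

Section 2 defines the problem, Section 3 the constraint, and Section 4 the algorithm. Sections 5 and 6 state the results. All proofs are in the appendix.

## 2 Problem Description

**Submodularity.** A function $f$ on the subsets of a finite set $V$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. It is *monotone* if $S\subseteq T$ implies $f(S)\le f(T)$.

**$p$-Systems.** Let $\mathcal I$ be a non-empty, downward-closed family of *feasible* subsets of $V$. It is a *$p$-system* if, for every $T\subseteq V$, the sizes of any two maximal feasible subsets of $T$ differ by a factor of at most $p$.

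**Problem 1.** For a fixed $p$-system $\mathcal I$, given a value oracle for a submodular $f\colon2^V\to\mathbb R_{\ge0}$, maximize $f(S)$ over $S\in\mathcal I$.

An algorithm has *ratio* $\alpha$ if its output $S$ is feasible and $f(\mathrm{OPT})\le\alpha\,\mathbb E[f(S)]$ for every $f$, where $\mathrm{OPT}$ is an optimal solution.

**Adaptivity.** Queries are issued in rounds, and each query may depend only on answers from earlier rounds. Infeasible sets may be queried.

**Notation.** We write $n=|V|$ and $f(A\mid S)=f(A\cup S)-f(S)$. The prefix of length $i$ of a word $u$ is $u_{\le i}$. Logarithms are binary, and
$$\lambda=2^{(\log n)^{1/3}}.$$

## 3 The Side Constraint

**Parameters.** Fix an integer $D\ge1$, and let $d$ be large in terms of $D$. Put $R=d^d$ and $\Delta=(D+1)d$. Since $\binom{d^2}{d}\ge R$, we can fix distinct $0/1$ vectors $e_1,\dots,e_R$ of length $d^2$ and weight $d$. Let $M_i$ be the product of the variables in the support of $e_i$. Then $M_i(e_l)$ is $1$ if $i=l$ and $0$ otherwise.

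Put $L_D=R$ and $L_{j-1}=L_j^{64}$. Let $q_0$ be the least power of $16$ that is at least $L_0^{c_0}$, for a large absolute constant $c_0$, and put $q_j=q_{j-1}^2$. Let $F_0\subset\dots\subset F_D$ be fields of these sizes. Fix $F_{j-1}$-linear projections $\mathrm{pr}\colon F_j\to F_{j-1}$ that are the identity on $F_{j-1}$.

**Layers.** Layer $j\in\{0,\dots,D\}$ has a set $C_j$ of $s_j$ *cells*, and the set of *elements* $U_j=C_j\times F_j$. Each cell $c$ has a point $z(c)\in F_j^{m_j}$, where $m_j=(j+1)d^2$. A *polynomial of layer $j$* is an $m_j$-variate polynomial $P$ over $F_j$ of total degree at most $\Delta$. Its graph is
$$[P]=\{(c,P(z(c))):c\in C_j\}.$$

We take $C_0=F_0^{m_0}$ and $z(c)=c$. For $j\ge1$, fix a set $F_j^+$ of $q_j/2$ non-zero field elements, and put
$$\Xi=C_{j-1}\times F_j^{m_j}\times F_j^+\times F_j,\qquad C_j=F_j^{m_j}\times\Xi^2 .$$
The point of the cell $(z,\omega)$ is $z$. The size of $\Xi$ is a power of two, so we may identify $\Xi$ with a field. Regard $\omega\in\Xi^2$ as an affine function on this field, and let $\omega_1,\dots,\omega_R\in\Xi$ be its values at $R$ fixed distinct arguments. For uniform $\omega$, these values are uniform and pairwise independent.

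**Blocks and pieces.** Let $j\ge1$ and $i\in[R]$. For a cell $(z,\omega)$, write $\omega_i=(c,v,a,b)$ and define $w$ by
$$z=(e_i,z(c))+aw+bv .$$
Cells with the same triple $(c,v,w)$ form an *$i$-block*, which is *attached* to the cell $c\in C_{j-1}$. The pair $(a,b)$ is the *position* of the cell in its block. All blocks have the same size, and all positions occur equally often in each block.

A *piece* of a block is obtained from a bivariate polynomial $\pi$ of degree at most $\Delta$, by pairing each cell of the block with the value of $\pi$ at its position. The *label* of the piece is $(c,\mathrm{pr}\,\pi(0,0))\in U_{j-1}$. An *$i$-tiling* is a union of one piece from each $i$-block. It *lifts* a set $Y\subseteq U_{j-1}$ if all its labels lie in $Y$.

For a polynomial $P$ of layer $j$, let $\partial_iP$ be the polynomial of layer $j-1$ obtained by applying $\mathrm{pr}$ to the coefficients of $P(e_i,\cdot)$. Then $[P]$ is an $i$-tiling that lifts $[\partial_iP]$.

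**Families.** Let $\mathbf i=(i_1,\dots,i_r)\in[R]^r$, and let $Q$ be a polynomial of layer $j-r$. If $r=0$, put $\mathcal A_j(\mathbf i,Q)=\{[Q]\}$. Otherwise $\mathcal A_j(\mathbf i,Q)$ consists of the $i_1$-tilings that lift a member of $\mathcal A_{j-1}((i_2,\dots,i_r),Q)$. By the previous paragraph, for $r<j$,
$$\mathcal A_j(\mathbf i,Q)\subseteq\mathcal A_j((\mathbf i,i),\partial_iQ).\tag{1}$$

**Nodes.** Encode a word $u$ over $F_0$ of length at most $R$ by
$$P^0_u=\sum_{l\le|u|}u_lM_l,\qquad P^j_u(y',y)=\sum_{i\le|u|}M_i(y')\,P^{j-1}_{u_{\le i}}(y).$$
Then $\partial_iP^j_u$ equals $P^{j-1}_{u_{\le i}}$ if $i\le|u|$, and it is zero otherwise.

A *node of depth $r\le D$* is a pair $\nu=(\mathbf i;u)$ with $R\ge i_1\ge\dots\ge i_r=|u|\ge 1$. For $r=0$ we require $|u|=R$. The node is *complete* if $|u|=R$. Put $\mathcal A(\nu)=\mathcal A_D(\mathbf i,P_u^{D-r})$. By (1),
$$\mathcal A(\mathbf i;u)\subseteq\mathcal A(\mathbf i,i;u_{\le i})\qquad\text{for }r<D\text{ and }i\le|u|.\tag{2}$$

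**Feasible sets.** Put
$$K=R^{D+1},\qquad \alpha=p^{1/(D+1)},\qquad B_r=2\lceil K/\alpha^r\rceil,\qquad b_0=\lceil Ks_D/p\rceil .$$
The ground set $V=[K]\times U_D$ consists of $K$ copies of $U_D$, called *slots*.

**Definition 1.** A set $S\subseteq V$ has *type $r$* if it meets at most $B_r$ slots, and nodes of depth $r$ can be assigned to these slots so that:

- the part of $S$ in a slot with node $\nu$ lies in a member of $\mathcal A(\nu)$;
- no incomplete node is assigned twice.

The family $\mathcal I$ consists of all sets of size at most $b_0$ and all sets of types $0,\dots,D$.

Given $n$, we take the largest $d$ with $|V|\le n$, and pad $V$ with elements that belong to no feasible set. Throughout, $n$ is large in terms of $D$, and $p$ is an integer with $1\le p\le\lambda$.

**Lemma 1.** *The family $\mathcal I$ is a $p$-system, and membership in it is decidable in time $n^{O_D(1)}$. Moreover, $\lambda\le R^{1/3}$, and every block has $n^{O_D(1)}$ pieces.*

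## 4 Algorithms

The algorithm draws independent uniformly random subsets $X_1,\dots,X_{100n}$ of $V$. It works with the non-negative submodular function
$$h(S)=\frac1{100n}\sum_{l}f(S\cap X_l).$$
All gains below are marginal values of $h$.

**GREEDY.** This subroutine takes a slot, a node $\nu$ of depth $r$, and a current set $S$. It returns a subset of a member of $\mathcal A(\nu)$ in that slot. To *scan* a set means to go through its elements and add each one whose current gain is positive. If $r=0$, GREEDY scans the only member of $\mathcal A(\nu)$.

If $r\ge1$, a member of $\mathcal A(\nu)$ is specified by tilings in layers $D-r+1,\dots,D$. Their blocks form a forest with $r$ generations, in which the children of a block are the blocks attached to its cells. The node prescribes the labels of the roots, and the piece chosen in a block prescribes the labels of its children.

GREEDY handles the roots in turn. For each root it tries every piece with the prescribed label, scanning the piece if the block is a leaf and recursing on the children otherwise. It keeps the outcome of largest gain before moving to the next root.

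**PREFIX-SEARCH$(r,\Gamma)$.** For $0\le r<D$ and $\Gamma>0$, this subroutine returns a set $S$ of type $r+1$ and a set $S'$ of type $r$.

1. Set $S=\emptyset$. Put all nodes of depth $r+1$ whose word has length one in a queue.
2. Remove a node $(\mathbf i,i;u)$ from the queue. Run GREEDY for it, relative to $S$, in each slot that $S$ does not meet. If some outcome gains at least $\Gamma/B_r$, add one such outcome to $S$, *accept* the node, and enqueue all nodes of the form $(\mathbf i,i+1;u\xi)$ with $\xi\in F_0$.
3. Repeat Step 2 until the queue is empty or $B_{r+1}/2$ nodes are accepted.
4. Let $\mathcal N$ be the set of complete nodes $(\mathbf i;u)$ for which $(\mathbf i,R;u)$ was accepted. Set $S'=\emptyset$. In each slot in turn, run GREEDY relative to $S'$ for all nodes in $\mathcal N$, and add the best outcome to $S'$ if it gains at least $\Gamma/B_r$. Stop after $B_r$ additions.

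**SEQ-DECODE.** The main algorithm first builds a set $S_0$ by adding an element of largest gain, while this gain is positive and $|S_0|<b_0$. Let $f^*$ be the largest $f$-value of a feasible set of size at most one. The algorithm runs PREFIX-SEARCH for all $r<D$ and all powers of two $\Gamma\in[f^*/n,\,nf^*]$. The *candidates* are $S_0$ and all returned sets. It outputs the best set $S\cap X_l$, over all candidates $S$ and all $l$.

## 5 Analysis for the Sequential Algorithm

**Theorem 1.** *SEQ-DECODE runs in time $n^{O_D(1)}$. For Problem 1 over $\mathcal I$, it has ratio $O(D^2p^{1/(D+1)})$, with an absolute implied constant.*

The proof is in Appendix B. By (2), rejecting one prefix certifies that all its extensions add little value. If instead many prefixes are accepted, then they form a valuable solution of the next type.

## 6 Analysis for Algorithms with Low Adaptivity

**Theorem 2.** *Consider a randomized algorithm for Problem 1 over $\mathcal I$ that uses at most $\lambda$ rounds and at most $2^\lambda$ queries. There is a non-negative monotone submodular function $f$, with $f(\mathrm{OPT})>0$, on which its output $S$ satisfies*
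$$\mathbb E[f(S)]\le\frac7p\,f(\mathrm{OPT}).$$

The proof is in Appendix D. It rests on the following family of functions.

A *test* of layer $j$ is a pair $(\mathbf i,Q)$, where $\mathbf i\in[R]^j$ and $Q$ is a polynomial of layer $0$. The *tests of* a polynomial $P$ of layer $j$ are the pairs $(\mathbf i,\partial_{i_j}\cdots\partial_{i_1}P)$. Given a set $\Sigma$ of tests, we call $P$ *protected* if all its tests lie in $\Sigma$.

**Lemma 2.** *For each layer $j$ and each set $\Sigma$ of its tests, there is a monotone submodular function $g_\Sigma\colon2^{U_j}\to[0,s_j]$. These functions have the following properties.*

- *(a) $g_\Sigma(S)\le2|S|+s_j/L_j$.*
- *(b) $g_\Sigma(A)\le3s_j/L_j$ if $A\in\mathcal A_j(\mathbf i,Q)$ for a test $(\mathbf i,Q)\notin\Sigma$.*
- *(c) $g_\Sigma(S)\ge|S\cap[P]|-s_j/L_j$ if $P$ is protected.*
- *(d) For all $S$ and $\Sigma$ there is a set $\mathcal W(S,\Sigma)$ of at most $4L_0(2R)^j$ tests such that every $\Sigma'\supseteq\Sigma$ satisfies $g_{\Sigma'}(S)\ge g_\Sigma(S)$, with equality if $\Sigma'\setminus\Sigma$ is disjoint from $\mathcal W(S,\Sigma)$.*

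The proof is in Appendix C. Taking $D=\lceil1/\varepsilon\rceil$ or $D=\lceil\log p\rceil$ in Theorems 1 and 2 gives the separation.

**Corollary 1.** *Fix $\varepsilon>0$. For all large $n$ and all $p\le\lambda$, there is an explicit $p$-system with a polynomial-time $O_\varepsilon(p^\varepsilon)$-approximation, on which $\lambda$ rounds and $2^\lambda$ queries give no ratio below $p/7$. For each fixed $p\ge2$, the same holds with $O(\log^2p)$ in place of $O_\varepsilon(p^\varepsilon)$.*

## 7 Conclusion

Poly-logarithmic adaptivity depends on the structure of the side constraint, and it does not follow from sequential approximability. For constant $p$, Theorem 2 and the algorithm of Cui et al. (2023) show that the best ratio with poly-logarithmic adaptivity on our systems is $\Theta(p)$, against $O(\log^2p)$ sequentially.

Our constraints are designed for this purpose, and our bound on the rounds is sub-polynomial. We do not know whether $n^{\Omega(1)}$ rounds can be necessary, or whether an unbounded gap can occur when the sequential ratio is an absolute constant.

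# Appendix

## A Proof of Lemma 1

The family is downward closed. If $T\subseteq[K]\times U_D$ has at most $b_0$ elements, then $T$ is feasible. Otherwise each maximal feasible subset of $T$ has between $b_0$ and $Ks_D\le pb_0$ elements. So $\mathcal I$ is a $p$-system.

From the definitions, $\log n=O_D(d^2\log R)=O_D(d^3\log d)$. Hence $\log\lambda=o(d\log d)$, and $\lambda\le R^{1/3}$. A block has at most $q_D^{(\Delta+1)^2}$ pieces, and $n\ge q_D^{d^2}$.

Fix a slot and a sequence $\mathbf i$. The condition that the part of $S$ in this slot lies in a member of $\mathcal A(\mathbf i;u)$ is the solvability of an $F_0$-linear system of polynomial size. Its unknowns are $u$ and the coefficients of all pieces. Hence the suitable words $u$ form a computable affine space, possibly empty.

To test type $r$, count the slots that $S$ meets, and discard those that admit a complete node. For each remaining slot, list $K$ suitable nodes, or all of them if there are fewer. Then look for distinct representatives by bipartite matching. ∎

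## B Proof of Theorem 1

### B.1 Additional Lemmas

If $S'$ is obtained from $S$ by adding elements one at a time, each with positive gain, then
$$h(W\mid S')\le h(W\mid S)\quad\text{for every }W.\tag{3}$$
It suffices to check one added element $e$. For $e\notin W$ this is submodularity. For $e\in W$, we have $h(W\mid S\cup\{e\})=h(W\mid S)-h(\{e\}\mid S)$. All sets in the algorithm grow in this way.

**Lemma 3.** *Suppose that GREEDY returns $A$ for a node $\nu$ of depth $r$, relative to $S$. Then each $A^*\in\mathcal A(\nu)$ has a superset $W$ in the same slot with $h(W\mid S)\le(r+1)\,h(A\mid S)$.*

*Proof.* We use induction on the number of generations, and we also keep $W$ within the cells of the leaves.

For a scan of $A^*$, take $W=A^*$. Each skipped element has non-positive gain relative to $S\cup A$, so $h(W\mid S)\le h(A\mid S)$.

Now let $r\ge1$. For a root $\tau$, let $S_\tau$ be the current set when $\tau$ is handled, and let $A_\tau$ be the outcome kept. The piece used by $A^*$ was tried. By induction, the part of $A^*$ below $\tau$ has a superset $W_\tau$ with $h(W_\tau\mid S_\tau)\le r\,h(A_\tau\mid S_\tau)$. The sets $W_\tau$ are disjoint. For $W=A\cup\bigcup_\tau W_\tau$, submodularity and (3) give
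$$h(W\mid S)\le h(A\mid S)+\sum_\tau h(W_\tau\mid S_\tau)\le(r+1)\,h(A\mid S).\qquad∎$$

**Lemma 4.** *Fix $\Gamma$. Suppose that $S_0$, and all sets returned for this $\Gamma$, have $h$-value below $\Gamma/(4\alpha)$. Then every feasible set $O$ has a superset of $h$-value at most $10D^2\Gamma$.*

*Proof.* Every element has gain at most $h(S_0)/b_0$ relative to $S_0$. If $|O|\le b_0$ or $O$ has type $D$, then $|O|\le4\alpha b_0$. In this case $h(O\cup S_0)\le(1+4\alpha)h(S_0)\le2\Gamma$.

Let $O$ have type $r<D$, and consider PREFIX-SEARCH$(r,\Gamma)$. Accepting $B_{r+1}/2$ nodes would give $h(S)\ge\Gamma B_{r+1}/(2B_r)\ge\Gamma/(4\alpha)$. Hence the queue was exhausted. Likewise, Step 4 visited all slots.

For a node $\nu=(\mathbf i;u)$ used by $O$, put $\nu^+=(\mathbf i,|u|;u)$. Split the slots that $O$ meets into three groups.

1. *The node $\nu^+$ was not accepted, and $S$ does not meet the slot.* The first non-accepted node among the $(\mathbf i,i;u_{\le i})$ was tried in this slot and rejected. By (2), (3) and Lemma 3, the part of $O$ in this slot has a superset in the slot with gain at most $(D+1)\Gamma/B_r$ relative to $S$. The union of $S$ with these supersets has value at most $(D+2)\Gamma$.

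2. *The node $\nu$ lies in $\mathcal N$.* In Step 4, the best outcome in this slot either gained less than $\Gamma/B_r$ or was added to $S'$. By (3) and Lemma 3, these parts of $O$ lie in a set of value at most $h(S')+(D+1)(\Gamma+h(S'))\le(2D+3)\Gamma$.

3. *All other slots.* Here $S$ meets the slot, or $\nu$ is incomplete and $\nu^+$ was accepted. Each case occurs at most $B_{r+1}/2$ times, because incomplete nodes are not repeated. With the nodes $\nu^+$, these parts form a set of type $r+1$.

The function $h$ is subadditive. Downward induction on $r$ therefore gives the bound $2\Gamma+D(3D+5)\Gamma\le10D^2\Gamma$. ∎

### B.2 Proof of Theorem 1

The running time follows from Lemma 1, since each search examines at most $(R^D+K)q_0$ nodes.

Let $O=\mathrm{OPT}$, and assume $f(O)>0$. Fix $W\supseteq O$. For any partitions $O=O_1\cup O_2$ and $W\setminus O=W_1\cup W_2$, submodularity and non-negativity give
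$$\sum_{a,b\in\{1,2\}}f(O_a\cup W_b)\ge f(O_1)+f(O_2)\ge f(O),$$
as in Feige et al. (2011). Hence $f(W\cap X_l)\ge f(O)/4$ with probability at least $1/4$. By Hoeffding's inequality, $h(W)<f(O)/32$ has probability at most $e^{-3n}$. So with probability at least $1/2$, every $W\supseteq O$ has $h(W)\ge f(O)/32$.

Since $f^*\le f(O)\le nf^*$, the algorithm tries a value $\Gamma$ with $f(O)/(640D^2)\le\Gamma<f(O)/(320D^2)$. On the event above, Lemma 4 shows that some candidate $S$ has $h(S)\ge\Gamma/(4\alpha)$. One of the feasible sets $S\cap X_l$ has $f$-value at least $h(S)$. ∎

## C Proof of Lemma 2

Fix a layer $j$ and drop this index. Put
$$\theta=L^{-1},\quad\rho=L^{-6},\quad t_0=L^{-8}s,\quad t=L^{-10}s,$$
$$N=L^{18},\quad\kappa=L^{52},\quad\Lambda=q^{3/4},\quad\eta=2\Delta/q .$$
We have $R,\Delta\le L$ and $q\ge L^{c_0}$. A quantity is *negligible* if it is at most $L^{O(1)}q^{-\Omega(1)}s$, with absolute constants that do not depend on $c_0$. We choose $c_0$ so large that every negligible quantity below is at most $L^{-40}s$, and so that $\Lambda\eta\le\theta/2$ and $\kappa\sqrt q\le\theta\Lambda/8$.

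For $j\ge1$, let $k$ be the size of a block. By the Schwartz–Zippel lemma, the graphs of distinct polynomials share at most $\eta s$ elements, and distinct pieces of a block share at most $\eta k$ elements. Thus any set $J$ of at most $\Lambda$ pieces of one block satisfies
$$\Big|\bigcup J\Big|\ge(1-\theta/2)k|J|.\tag{4}$$

### C.1 Preliminary Results

**Lemma 5.** *Let $|T|\le Ms$, $0<\delta\le M$ and $5M\eta\le\delta^2$. Then fewer than $2M/\delta$ polynomials $P$ have $|T\cap[P]|\ge\delta s$.*

*Proof.* Otherwise take $l=\lceil2M/\delta\rceil\le3M/\delta$ of them. Then $|T|\ge l\delta s-l^2\eta s/2>Ms$. ∎

The next lemma is a form of the truncation argument of Balcan and Harvey (2011).

**Lemma 6.** *Let $\varphi(Y,J)$ be jointly submodular and monotone in $Y$. Suppose that $\varphi(Y,J)\ge a|J|$ whenever $|J|\le l$, where $a>0$. Then $Y\mapsto\min\{al/2,\ \min_{|J|\le l}\varphi(Y,J)\}$ is monotone and submodular.*

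*Proof.* Monotonicity is clear. It implies the submodular inequality for $Y,Y'$ if one of them has value $al/2$. Otherwise their minimizers $J,J'$ have size below $l/2$. We may then use $J\cup J'$ for $Y\cup Y'$, and $J\cap J'$ for $Y\cap Y'$. ∎

For the rest of this subsection, $j\ge1$ and $i\ne i'$. Expectations and norms refer to a uniformly random cell.

**Lemma 7.** *If $\phi$ is constant on $i$-blocks and $\phi'$ is constant on $i'$-blocks, then*
$$\mathbb E[\phi\phi']\le\mathbb E[\phi]\,\mathbb E[\phi']+\|\phi\|_2\|\phi'\|_2/q.$$

*Proof.* Put $\phi_0(z)=\mathbb E_\omega[\phi(z,\omega)]-\mathbb E[\phi]$, and define $\phi_0'$ likewise. The value $\phi(z,\omega)$ depends only on $(z,\omega_i)$. By pairwise independence, the covariance of $\phi$ and $\phi'$ is $\mathbb E[\phi_0\phi_0']$.

For fixed $a$, the $q$ points $(e_i,z(c))+aw+bv$ of a random block are uniform and pairwise independent. So the average of $\phi_0$ over them has norm $\|\phi_0\|_2/\sqrt q$. By convexity, the average over the whole block has at most this norm. Therefore
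$$\|\phi_0\|_2^2=\mathbb E[\phi\phi_0]\le\|\phi\|_2\|\phi_0\|_2/\sqrt q .$$
The same holds for $\phi'$, and Cauchy–Schwarz gives the claim. ∎

**Theorem 3** (Harsha et al., 2023, Theorem 1.5). *There is an absolute constant $\gamma>0$ with the following property. Let $\chi\colon F^m\to F$, and assign a univariate polynomial of degree at most $\Delta$ to each line of $F^m$. Suppose that these agree with $\chi$, at a random point of a random line, with probability $\epsilon>\epsilon_0>(\Delta/q)^\gamma$. Then some polynomial of degree at most $\Delta$ agrees with $\chi$ on at least an $\epsilon-\epsilon_0$ fraction of $F^m$.*

**Lemma 8.** *For an $i$-tiling $A$ and an $i'$-tiling $A'$, there is a list of at most $2q^{1/8}$ polynomials whose graphs contain all but a negligible number of elements of $A\cap A'$.*

*Proof.* We use the standard re-randomization argument. List all $P$ with $|A'\cap[P]|\ge q^{-1/8}s$. Lemma 5 bounds their number.

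View $A$ and $A'$ as functions on cells. Independently for each point $z$, draw $\omega$ uniformly and put $\chi(z)=A'(z,\omega)$. If this value equals $P(z)$ for a listed $P$, replace it by a uniform field element.

Every polynomial has expected agreement at most $q^{-1/8}+1/q$ with $\chi$. By Hoeffding's inequality, some polynomial has agreement above $3q^{-1/8}$ with probability at most $q^{(\Delta+1)^m}\exp(-2q^{m-1/4})\le1/q$.

For a fixed block and fixed $a$, the function $A$ has degree at most $\Delta$ in $b$. Conditioned on $v\neq0$, the corresponding line is uniform. By Theorem 3, the expected agreement between $A(z,\omega)$ and $\chi(z)$ is therefore at most
$$3q^{-1/8}+2(\Delta/q)^\gamma+2/q .$$
Since $\omega_i$ and $\omega_{i'}$ are independent, this expected agreement is at least $1/s$ times the number of elements of $A\cap A'$ outside the listed graphs. ∎

### C.2 The Construction

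**Layer $0$.** Here tests are polynomials. Define
$$g_\Sigma(S)=\min\Big\{s,\ \min_{|\mathcal P|\le4L,\ \mathcal P\cap\Sigma=\emptyset}\Big(\Big|S\cup\bigcup_{P\in\mathcal P}[P]\Big|-(1-\theta)s|\mathcal P|\Big)\Big\}.$$
The inner expression is at least $|S\setminus\bigcup_{P\in\mathcal P}[P]|+\theta s|\mathcal P|/2$. This gives non-negativity and (c), and Lemma 6 gives monotonicity and submodularity. For (a) take $\mathcal P=\emptyset$, and for (b) take $\mathcal P=\{Q\}$. For (d), let $\mathcal W$ be a minimizer.

From now on $j\ge1$, and $g'$ denotes the functions of layer $j-1$.

**Prices.** Put $\Sigma_i=\{(\mathbf i,Q):((i,\mathbf i),Q)\in\Sigma\}$. For a tuple $Z=(Z_1,\dots,Z_R)$ of subsets of $U_{j-1}$, define
$$\psi_i(Z_i)=\kappa s\,g'_{\Sigma_i}(Z_i)/s_{j-1},\qquad\psi(Z)=\sum_i\psi_i(Z_i).$$
Put $\beta_{P,i}=|Z_i\cap[\partial_iP]|/s_{j-1}$. This is the fraction of $i$-blocks in which the label of the piece of $P$ lies in $Z_i$.

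Call the pair $(P,i)$ *cheap* if $\partial_iP$ is not protected with respect to $\Sigma_i$. Thus $P$ is protected exactly if it has no cheap pair. The induction hypothesis and $L_{j-1}=L^{64}$ give two facts.

- **(P1)** We have $\psi_i(Z_i)\le t/L$ if $Z_i$ is empty, or if it belongs to the family of a test outside $\Sigma_i$. By (1), this includes $Z_i=[\partial_iP]$ for a cheap pair $(P,i)$.
- **(P2)** If $\psi(Z)\le Ns$ and $(P,i)$ is not cheap, then $\beta_{P,i}\le N/\kappa+L^{-64}\le L^{-33}$.

**Savings.** Fix an $i$-block $\tau$. For $T\subseteq U$, let $Y$ be the part of $T$ in the cells of $\tau$. The block has $\sqrt q$ possible labels; let $Z_\tau$ be the set of those in $Z_i$. For a set $J$ of pieces of $\tau$, let $J_\zeta$ be the set of those with label $\zeta$. Define
$$\varphi(Y,Z_\tau,J)=\Big|Y\cup\bigcup J\Big|-(1-\theta)k|J|+k\sum_\zeta\min\{\kappa,\ |J_\zeta|+\kappa\,\mathbf 1[\zeta\in Z_\tau]\},$$
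$$\mathrm{sav}_\tau(T,Z)=|Y|+\kappa k|Z_\tau|-\min\Big\{\frac{\theta\Lambda k}4,\ \min_{|J|\le\Lambda}\varphi(Y,Z_\tau,J)\Big\},$$
$$H(T,Z)=(1+\theta)|T|-\sum_\tau\mathrm{sav}_\tau(T,Z).$$
The last sum is over the $i$-blocks for all $i$. Informally, once the label of a piece has been bought, the piece costs $\theta k$ in place of $k$.

**Configurations.** The function $H$ may discount a graph $[P]$ once for every $i$. We correct this by making such graphs explicit.

A *configuration* is a triple $X=(T,Z,\mathcal P)$, where $\mathcal P$ is a set of unprotected polynomials whose graphs lie in $T$. Its *size* is $\max\{|T|/s,\ \psi(Z)/s,\ |\mathcal P|\}$. Its *cost* is
$$G(X)=t+H(T,Z)+\psi(Z)+\sum_{P\in\mathcal P}\Big(t_0-(1+\theta)s+\sum_{i:\,(P,i)\text{ cheap}}\mu(\beta_{P,i})\Big),$$
where $\mu(\beta)=(1-\theta)s\beta-t$ for $\beta<1$, and $\mu(1)=(1-\theta)s-3t$.

A configuration is *admissible* if:

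- its size is at most $N$;
- $\beta_{P,i}=1$ for every cheap pair with $P\in\mathcal P$;
- $|T\cap[P]|\le\rho s$ for every unprotected $P\notin\mathcal P$.

Finally, $g_\Sigma(S)$ is the minimum of $s$ and the costs of all admissible configurations with $S\subseteq T$.

### C.3 Additional Lemmas

**Lemma 9.** *Each $\mathrm{sav}_\tau$ is non-negative and supermodular in $(T,Z)$, so $H$ is submodular. Moreover:*

1. *If $Y$ lies in one piece, with label $\zeta$, then the saving is $0$ for $Z_\tau=\emptyset$, and it is $\max\{0,|Y|-\theta k\}$ for $Z_\tau=\{\zeta\}$.*
2. *If $Y$ contains $l\le\kappa$ pieces with label $\zeta\notin Z_\tau$, then adding $\zeta$ raises the saving by at least $(1-\theta)kl$.*

*Proof.* Taking $J=\emptyset$ shows non-negativity. The function $\varphi$ is a sum of a coverage function, a modular function, and truncated non-negative modular functions. By (4), it is at least $\theta k|J|/2$ for $|J|\le\Lambda$. So Lemma 6 gives supermodularity.

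The saving is zero if $Z_\tau=\emptyset$ and $|Y|\le\kappa k$. Indeed, $\varphi\ge|Y|$ if all $|J_\zeta|\le\kappa$, and otherwise $\varphi\ge\kappa k$ by (4).

For part 1, let $Y$ lie in the piece $\pi$. Adding any other piece to $J$ enlarges the union by at least $(1-\Lambda\eta)k$, so it does not decrease $\varphi$. It remains to compare $J=\emptyset$ with $J=\{\pi\}$.

For part 2, by supermodularity we may assume that $Z_\tau=\emptyset$ and that $Y$ is the union of the $l$ pieces. The saving is then zero. After adding $\zeta$, take these pieces as $J$. ∎

**Lemma 10.** *Let $X$ be a configuration of size at most $2L^{10}$. Suppose that every unprotected $P\notin\mathcal P$ satisfies one of the following:*

- *(i) $|T\cap[P]|\le2\rho s$;*
- *(ii) $\beta_{P,i}\le L^{-33}$ for all but at most one $i$.*

*Then some admissible configuration contains $X$ componentwise and has cost at most $G(X)$.*

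*Proof.* **Step 1.** While some unprotected $P\notin\mathcal P$ has $|T\cap[P]|>\rho s$, add $P$ to $\mathcal P$ and $[P]$ to $T$.

The first $8L^{16}$ additions raise the intersection of $T$ with any other graph by at most $8L^{16}\eta s\le\rho s/2$. So each of these added polynomials had initial intersection at least $\rho s/2$. By Lemma 5, there are fewer than $8L^{16}$ additions. In case (i), we also have $|T\cap[P]|\le3\rho s$ when $P$ is added.

We show that no addition increases the cost. Put $T^P=T\cap[P]$ and $Z^P_i=Z_i\cap[\partial_iP]$. By submodularity, $H$ increases by at most $H([P],Z^P)-H(T^P,Z^P)$. By Lemma 9,
$$H([P],Z^P)=(1+\theta)s-(1-\theta)s\sum_i\beta_{P,i}.$$
Since $\mu(\beta)\le(1-\theta)s\beta$, the cost increases by at most $t_0-H(T^P,Z^P)$.

Let $E_i$ be the union of the $i$-blocks with positive saving at $(T^P,Z^P)$. The set $T^P$ has at most one element per cell, so
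$$H(T^P,Z^P)\ge\theta|T^P|-\sum_{i<i'}|E_i\cap E_{i'}|.$$
In case (i), each block of $E_i$ holds more than $\theta k$ elements of $T^P$. Hence $|E_i|\le3L^{-5}s$, and Lemma 7 bounds the sum by $5L^{-8}s$. In case (ii), $|E_i|\le\beta_{P,i}s$, so each term is at most $L^{-33}s$. Since $\theta|T^P|>L^{-7}s$, both cases give $H(T^P,Z^P)\ge t_0$.

**Step 2.** While some cheap pair with $P\in\mathcal P$ has $\beta_{P,i}<1$, add $[\partial_iP]$ to $Z_i$.

Let $\delta$ be the resulting increase of $\sum_{P'\in\mathcal P}\beta_{P',i}$. Two distinct polynomials have the same piece in at most an $\eta$ fraction of the $i$-blocks. So by Lemma 9, $H$ decreases by at least $(1-\theta)s\delta-|\mathcal P|^2\eta s$. The terms $\mu$ increase by at most $(1-\theta)s\delta-2t$. By (P1) and subadditivity, $\psi$ increases by at most $t/L$. Hence the cost decreases.

At the end, $|\mathcal P|$ and $|T|/s$ are at most $9L^{16}$, and $\psi(Z)\le2L^{10}s+9L^{16}t$. So the configuration is admissible. ∎

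**Lemma 11.** *Let $X$ be admissible. Then $G(X)\ge0$, and $G(X)\ge|T\cap[P]|-\theta s$ for every protected $P$. If $G(X)<s$, then $X$ has size at most $L^{10}$.*

*Proof.* **Kinds of blocks.** Call a block *full* if the minimum in its saving equals $\theta\Lambda k/4$, and put $J_\tau=\emptyset$ for such a block. Otherwise let $J_\tau$ be a minimizer of $\varphi$. A block is *heavy* if it is full or $|J_\tau|>\kappa$. All other blocks are *light*.

By (4), every $J$ with $|J|\le\Lambda$ satisfies
$$|Y|+\kappa k|Z_\tau|-\varphi(Y,Z_\tau,J)\le\Big|Y\cap\bigcup J\Big|-\theta k|J|/2.\tag{5}$$
Savings are non-negative, so $|Y|\ge\theta k|J_\tau|/2$. In a full block, $0\le\mathrm{sav}_\tau\le|Y|-\theta\Lambda k/8$. Since $|T|\le Ns$, for each $i$:

- the mean of $|J_\tau|$ over the $i$-blocks is at most $2L^{19}$;
- the fraction of heavy $i$-blocks is at most $2L^{-33}$;
- the fraction of full $i$-blocks is at most $\delta:=8L^{19}/\Lambda$.

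In a light $i$-block, each piece of $J_\tau$ has its label in $Z_i$ and contains at least $\theta k/2$ elements of $T$. If either property failed, deleting the piece would decrease $\varphi$.

**Removing the explicit graphs.** In each light $i$-block, delete from $J_\tau$ the pieces of all $P\in\mathcal P$ with $(P,i)$ cheap. Denote the remaining sets by $J'_\tau$, with $J'_\tau=J_\tau$ in heavy blocks. Each deletion raises $\varphi$ by at most $(1-\theta)k$.

Let $W_i$ consist of the elements of all remaining pieces of $i$-blocks, together with all elements in the cells of full $i$-blocks. Put $\ell_i=k\sum_\tau|J'_\tau|$, summed over the $i$-blocks. Let $e\le R|\mathcal P|$ be the number of cheap pairs with $P\in\mathcal P$. Then (5) gives
$$\sum_\tau\mathrm{sav}_\tau\le(1-\theta)se+\sum_i\big(|T\cap W_i|-\theta\ell_i/2\big).\tag{6}$$

For any polynomial $P$, let $E_{P,i}$ be the union of the light $i$-blocks in which the piece of $P$ lies in $J'_\tau$. There are three cases.

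- If $(P,i)$ is not cheap, then $|E_{P,i}|\le L^{-33}s$ by (P2).
- If $(P,i)$ is cheap and $P\in\mathcal P$, then $E_{P,i}$ is empty.
- If $(P,i)$ is cheap and $P\notin\mathcal P$, then $|E_{P,i}|\le2\rho s/\theta=2L^{-5}s$ by admissibility.

The light $i$-blocks outside $E_{P,i}$ contain at most $\kappa\eta s$ elements of $W_i\cap[P]$. Adding the heavy blocks, we get
$$|W_i\cap[P]|\le4L^{-33}s\qquad\text{if }P\in\mathcal P\text{ or }P\text{ is protected}.\tag{7}$$

**Overlaps.** We claim that, for $i\ne i'$,
$$|W_i\cap W_{i'}|\le2L^{-5}\ell_i+9L^{-14}s.\tag{8}$$
Classify each cell by its $i$-block and its $i'$-block.

*Both blocks are full.* By Lemma 7, these cells contribute at most $q(\delta^2+\delta/q)s$, which is negligible.

*One block $\tau$ is not full, and the other is heavy.* Such a cell contributes at most $|J_\tau|\le\Lambda$. By Lemma 7, the two orders together contribute at most $2(4L^{-14}+\Lambda/q)s$.

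*Both blocks are light.* The pieces involved lie in $\kappa$ $i$-tilings and $\kappa$ $i'$-tilings. By Lemma 8, all but a negligible number of their common elements lie on the graphs of a list $\mathcal L$ of at most $2\kappa^2q^{1/8}$ polynomials. By Lemma 7, each $P\in\mathcal L$ contributes at most
$$|E_{P,i}\cap E_{P,i'}|+2\kappa\eta s\le2L^{-5}|E_{P,i}|+s/q+2\kappa\eta s .$$
Moreover, $\sum_{P\in\mathcal L}|E_{P,i}|\le\ell_i+|\mathcal L|^2\eta s$. So these cells contribute at most $2L^{-5}\ell_i$ plus a negligible amount. This proves (8).

**Conclusion.** Put $W=\bigcup_iW_i$ and $T^\circ=T\setminus\bigcup_{P\in\mathcal P}[P]$. By (7) and (8),
$$\sum_i|T\cap W_i|\le|T\cap W|+\sum_{i<i'}|W_i\cap W_{i'}|\le|T^\circ\cap W|+2L^{-4}\sum_i\ell_i+5L^{-12}s .$$
With (6), the total saving is at most $(1-\theta)se+|T^\circ\cap W|+5L^{-12}s$. Also, $|T|\ge|T^\circ|+s|\mathcal P|-N^2\eta s$ and $3te\le t_0|\mathcal P|/2$. Substitute these bounds into $G$. The leading term $t$ absorbs the errors, and
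$$G(X)\ge\theta|T^\circ|+|T^\circ\setminus W|+\psi(Z)+t_0|\mathcal P|/2\ge0 .$$

If $G(X)<s$, then $\psi(Z)<s$, $|\mathcal P|<2L^8$ and $|T|<(L+2L^8)s$. For protected $P$, (7) gives
$$|T^\circ\setminus W|\ge|T\cap[P]|-N\eta s-4L^{-32}s\ge|T\cap[P]|-\theta s.\qquad∎$$

### C.4 Proof of Lemma 2

The function $g_\Sigma$ is monotone by definition. Lemma 11 gives non-negativity and (c).

**Submodularity.** If $S$ or $S'$ has value $s$, the submodular inequality follows from monotonicity. Otherwise let $X,X'$ be optimal configurations for them. By Lemma 11, both have size at most $L^{10}$.

In each of $X$, $X'$, $X\cup X'$ and $X\cap X'$, every cheap pair with $P\in\mathcal P$ has $\beta_{P,i}=1$. On these four configurations, the last sum in $G$ is therefore modular in $\mathcal P$. Since $H+\psi$ is submodular,
$$G(X)+G(X')\ge G(X\cup X')+G(X\cap X').$$
The intersection is admissible, so its cost is at least $g_\Sigma(S\cap S')$. The union has size at most $2L^{10}$ and satisfies (i). By Lemma 10, its cost is at least $g_\Sigma(S\cup S')$.

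**Property (a).** We may assume $|S|\le s$. The configuration with $T=S$ and all other components empty satisfies (ii). By (P1), its cost is at most $2t+(1+\theta)|S|$. Apply Lemma 10.

**Property (b).** The set $A$ is an $i$-tiling that lifts some $A'$ in the family of a test outside $\Sigma_i$. Take $T=A$, $Z_i=A'$, and all other components empty. This configuration satisfies (ii), and every $i$-block saves $(1-\theta)k$. By (P1), its cost is at most $2t+2\theta s\le3\theta s$. Apply Lemma 10.

**Property (d).** Let $\Sigma'\supseteq\Sigma$. For the inequality, we may assume $g_{\Sigma'}(S)<s$. Let $X$ be optimal for $\Sigma'$.

Passing to $\Sigma$ does not increase any price, by induction. Each newly cheap pair has $\beta_{P,i}\le L^{-33}$ by (P2), so any new term $\mu$ is negative. Hence neither the cost nor the size of $X$ increases. A polynomial outside $\mathcal P$ satisfies (i) if it is unprotected for $\Sigma'$, and it satisfies (ii) otherwise, again by (P2). Lemma 10, applied to $\Sigma$, gives $g_\Sigma(S)\le g_{\Sigma'}(S)$.

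For the equality, take $\mathcal W=\emptyset$ if $g_\Sigma(S)=s$. Otherwise let $X$ be optimal for $\Sigma$, and let $\mathcal W$ contain:

- for each $i$, the tests in $\mathcal W(Z_i,\Sigma_i)$ of layer $j-1$, with $i$ prepended;
- for each cheap pair $(P,i)$ with $P\in\mathcal P$, one test of $P$ that starts with $i$ and lies outside $\Sigma$.

These are at most $R\big(4L_0(2R)^{j-1}+L^{10}\big)\le4L_0(2R)^j$ tests. If $\Sigma'\setminus\Sigma$ avoids them, then the prices of $Z$ and the cheap pairs of $\mathcal P$ are unchanged. So $X$ is admissible for $\Sigma'$ with the same cost. ∎

## D Proof of Theorem 2

We work in layer $D$, where $L_D=R$, and we write $s=s_D$. Draw $x\in F_0^R$ uniformly.

The test of $P^D_x$ with sequence $\mathbf i$ has polynomial $P^0_{x_{\le i_D}}$ if $\mathbf i$ is non-increasing, and the zero polynomial otherwise. For $0\le a\le R$, let $\Sigma^a$ consist of those tests of $P_x^D$ for which $\mathbf i$ is not non-increasing or $i_D\le a$. These sets increase with $a$, and $\Sigma^a$ depends only on $x_{\le a}$. Define the monotone submodular functions
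$$f^a(S)=\sum_{\sigma\in[K]}g_{\Sigma^a}(S_\sigma),$$
where $S_\sigma$ is the part of $S$ in slot $\sigma$. The hard function is $f=f^R$.

### D.1 Additional Lemmas

**Lemma 12.** *We have $f(\mathrm{OPT})\ge(1-1/R)Ks$. For $a<R$, every feasible $S$ has $f^a(S)\le5Ks/p$.*

*Proof.* The set $[K]\times[P_x^D]$ has type $0$, and $P^D_x$ is protected for $\Sigma^R$. So the first claim follows from Lemma 2(c).

If $|S|\le b_0$, then Lemma 2(a) gives $f^a(S)\le2b_0+Ks/R\le5Ks/p$.

Otherwise $S$ has some type. By (2), the family of a node $(\mathbf i;u)$ lies in the family of the test $((\mathbf i,|u|,\dots,|u|),P^0_u)$. This test belongs to $\Sigma^a$ only if the node is incomplete and $u$ is a prefix of $x$. There are at most $R^D$ such nodes of a given depth, and each is used at most once. By Lemma 2(a) and (b),
$$f^a(S)\le R^Ds+3Ks/R=4Ks/R\le4Ks/p.\qquad∎$$

**Lemma 13.** *Fix $S\subseteq U_D$ and $a+\ell\le R$, and condition on $x_{\le a}$. Then $g_{\Sigma^R}(S)\ne g_{\Sigma^{a+\ell}}(S)$ with probability at most $2^{-\ell}$.*

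*Proof.* Put $a_0=a$. If $\mathcal W(S,\Sigma^{a_l})$ avoids $\Sigma^R\setminus\Sigma^{a_l}$, stop. Otherwise let $a_{l+1}$ be the least index $b$ for which it meets $\Sigma^b\setminus\Sigma^{a_l}$. If the sequence stops at some $a_l\le a+\ell$, then Lemma 2(d) gives
$$g_{\Sigma^{a_l}}(S)=g_{\Sigma^{a+\ell}}(S)=g_{\Sigma^R}(S).$$

The set $\mathcal W(S,\Sigma^{a_l})$ depends only on $x_{\le a_l}$, and it has at most $4L_0(2R)^D\le q_0/8$ members. For a step to $b$, one of these members must have polynomial $P^0_{x_{\le b}}$, which determines $x_{\le b}$. Given $x_{\le a_l}$, this has probability at most
$$(q_0/8)\,q_0^{-(b-a_l)}\le8^{-(b-a_l)}.$$
There are at most $2^{b-a}$ increasing sequences from $a$ to $b$. So the sequence visits $b$ with probability at most $4^{-(b-a)}$. Sum over $b>a+\ell$. ∎

### D.2 Proof of Theorem 2

Fix the random bits of the algorithm, and treat its output as one more query, made in an additional round. Put $\ell=\lfloor\sqrt R\rfloor$. By Lemma 1, $(\lambda+1)\ell<R$.

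Consider the simulated run in which the queries of round $r$ are answered with $f^{r\ell}$. We stop it if it exceeds the bound on rounds or queries. In this run, the queries of round $r$ depend only on $x_{\le(r-1)\ell}$. Apply Lemma 13 to each slot of each query. Some simulated answer differs from the value of $f$ with probability at most
$$(2^\lambda+1)\,K\,2^{-\ell}\le1/R .$$

If no answer differs, the real run equals the simulated run. By Lemma 12, the output then has value at most $5Ks/p$. Since $f\le Ks$ everywhere, the expected value of the output is at most
$$\frac{5Ks}p+\frac{Ks}R\le\frac{6Ks}p .$$
This bound survives averaging over the random bits of the algorithm, so it holds for some fixed $x$. For this $x$, Lemma 12 gives $\mathbb E[f(S)]\le 7f(\mathrm{OPT})/p$. ∎
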